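# High-Gain Multiscale Nudging Can Fail to Synchronize with an Exact Model and Exact Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Nudging, proposed by Lyu, Yu and Schaeffer, steers a mean-field forecast along the Wasserstein gradient of a kernel-smoothed misfit. Its convergence theorem gives synchronization for large gain $\lambda$, but assumes density bounds and an observability inequality along the unknown forecast. We show that, at a fixed bandwidth, no amount of gain can replace these assumptions. On the two-dimensional torus, for every Gaussian bandwidth and every isotropic diffusivity, we construct a smooth, positive, time-periodic truth and an open set of initial forecasts, both independent of $\lambda$, for which the mean-field method fails at all sufficiently large $\lambda$. The model and the observations may be exact. After one period, the smoothed misfit stays bounded below forever, and the $L^2$ error stays of order $\sqrt\lambda$, the largest order possible. The truth depends on the bandwidth and has structure below it. It solves an autonomous McKean–Vlasov equation, and also a linear Fokker–Planck equation whose forecasts all synchronize when nudging is switched off.

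## 1 Introduction

Nudging corrects a forecast by a feedback term proportional to its disagreement with the data. For dissipative equations, a typical theorem says that fine enough data and a suitable gain force convergence from every initial state [3]. Lyu, Yu and Schaeffer [1] carried this idea over to mean-field particle systems observed through a smoothed density. Their stability theorem has a different logical form. It assumes that the forecast density stays between two positive constants and that smoothing leaves the error nearly unchanged at all times. These are hypotheses on the solution itself.

There is good reason to hope that they are superfluous at large gain. Gaussian smoothing is injective, so exact observations determine the truth. The obstruction found in the sequel [2, Proposition 3.1] needs two states with the same observations, and is absent here. Moreover, if the model is exact and the truth is the equilibrium of a fixed gradient drift, the forecast is a mean-field Langevin dynamics for a convex functional. It then converges globally at every gain [4, 5, 6].

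The misfit is a squared maximum mean discrepancy (MMD), so the high-gain forecast is a small-noise version of the MMD gradient flow [7]. That flow converges globally for the Coulomb kernel and locally for smoother Riesz kernels [8], while related losses have spurious local minima [9]. A local minimum alone does not settle our question: by [4, 5, 6], noise eventually frees the forecast when the target is at rest. Mourrat and Pillaud-Vivien [10] proved permanent nonconvergence in the presence of noise for descent–ascent dynamics, whose feedback has a limit cycle. The feedback in Multiscale Nudging is pure descent at every instant.

In this paper, we show that a moving truth can hold the noisy forecast in a trap forever. For each Gaussian bandwidth and isotropic diffusivity on $\mathbb T^2$, we construct one smooth periodic truth that defeats every sufficiently large gain, on an open set of initial laws. The failure persists under small observation errors and under any bounded Lipschitz change of the model, with a gain threshold that depends on the bound. With its constants held fixed, the estimate of [1] gives a long-time $L^2$ error of order $\lambda^{-1/2}$ times the model error. In our example the model error is zero and the $L^2$ error has order $\lambda^{1/2}$. We prove a matching upper bound for every bounded truth.

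The truth is designed so that the feedback potential has fixed wells of unequal depths. Its barriers are lowered in turn, and a barrier is low only when the two wells beside it are equally deep. Noise then restores the wrong distribution of mass faster than it can find the right one.

Several ingredients have precedents. Cycling depths and barriers is the principle of stochastic pumps [11], and our crossing estimates are those of Freidlin and Wentzell [12], reproved for time-dependent drifts. The use of Cayley–Bacharach relations to constrain polynomials goes back to Hilbert; see [13]. A Lyapunov function with negative Laplacian at the saddles appears in [14]. Our confinement lemma is a relative of the boundedness theorem for products of projections [15, 16].

## 2 Method

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $h,\kappa>0$. As in [1], $K_h$ is the periodized Gaussian with Fourier coefficients $e^{-\pi^2h^2|k|^2}$, and $\widetilde K_h=K_h*K_h$. The truth solves
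$$\partial_t\mu_t=\kappa\Delta\mu_t-\nabla\cdot\big(\mu_t\,b_{\rm true}(t,\cdot,\mu_t)\big).\tag{1}$$
The forecast $\nu_t$ is the law of
$$dZ_t=b_{\rm model}(t,Z_t,\nu_t)\,dt-\lambda\nabla\phi_t(Z_t)\,dt+\sqrt{2\kappa}\,dW_t,\qquad \phi_t=K_h*(K_h*\nu_t-\mu_t^{\rm obs}).\tag{2}$$
The observations are *exact* if $\mu_t^{\rm obs}=K_h*\mu_t$, and the model is *exact* if $b_{\rm model}=b_{\rm true}$.

**Assumption 1.** The drift $b_{\rm model}(t,x,\nu)$ is continuous, is uniformly Lipschitz in $\nu$ for $W_2$, and satisfies $\|b_{\rm model}(t,\cdot,\nu)\|_{W^{1,\infty}}\le B$. The path $t\mapsto\mu_t^{\rm obs}$ is bounded and continuous in $L^2$.

Equation (2) is then well posed by the usual Lipschitz theory. Since $\nu_t$ is deterministic, $Z$ is a time-inhomogeneous strong Markov process.

Theorem 3.5 of [1] treats exact observations and autonomous drifts. Its condition (C1) adds a Lipschitz bound in the measure for the $L^2$ norm. The conditions on the solution, (C2) and (C3) with the accompanying restriction on $h$, read
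$$0<\underline\nu\le\nu_t,\qquad \nu_t,\mu_t\le\bar\rho,\qquad \|\nabla(I-\widetilde K_h*)(\nu_t-\mu_t)\|_{L^2}\le\frac{\underline\nu}{2\bar\rho}\,\|\nabla(\nu_t-\mu_t)\|_{L^2}.\tag{3}$$
For an exact model and $\lambda$ above a threshold, the conclusion is exponential convergence in $L^2$. We ask what remains without (3).

The construction uses the coordinate $y=2\pi nx$ on $\mathbb T_n=(\mathbb R/2\pi n\mathbb Z)^2$, for a large integer $n$. Equation (2) keeps its form, with $\kappa$ and $\lambda$ multiplied by $(2\pi n)^2$ and $B$ changed by a fixed factor. We keep the same letters. The kernel $\widetilde K_h$ becomes $G(y)=\widetilde K_h(y/2\pi n)$. For a $2\pi$-periodic signed measure $e$ on $\mathbb T_n$,
$$G*e(y)=\sum_{k\in\mathbb Z^2}q^{|k|^2}\hat e(k)\,e^{ik\cdot y},\qquad q=e^{-2\pi^2h^2n^2},\qquad \hat e(k)=\int e^{-ik\cdot y}\,de.\tag{4}$$

All our potentials are perturbations of multiples of
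$$\bar V(y)=\cos^2 8y_1+\cos^2 8y_2.$$
Its minima, called *wells*, form a square grid. Two neighboring wells form an *edge*, with a saddle of height $1$ at its midpoint. A smooth $U$ is *$\delta$-close with amplitude* $\theta\in[1,2]$ if $\|U-c-\theta\bar V\|_{C^2}\le\delta$ for some constant $c$.

Fix a small absolute constant $\delta_0$, independent of $n$, for which Lemma 3.5 below and the following standard facts hold. A $\delta_0$-close potential $U$ has one nondegenerate critical point of the same index near each critical point of $\bar V$, and no others. Write $m_i$ for its minima and $m_{ij}$ for the saddle of the edge $ij$. The two descending branches from $m_{ij}$ end at $m_i$ and $m_j$, and the *barrier*
$$\beta_U(i,j)=U(m_{ij})-U(m_i)$$
is within $1/4$ of $\theta$. Components of a sublevel set merge only at a saddle joining them. Hence a continuous path from within $1/100$ of a well in a set $J$ to within $1/100$ of a well outside $J$ satisfies
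$$\max_{\rm path}U\ \ge\ \min\{U(m_{ij}):\ ij\text{ an edge},\ j\in J,\ i\notin J\}.\tag{5}$$

## 3 Theoretical Analysis

Proposition 3.1 bounds the error that a given gain can cause. The rest of the section builds an example attaining that bound. Lemma 3.2 and Proposition 3.3 construct the cycle of potentials. Lemma 3.4 expresses the feedback through the masses of the wells, and Lemmas 3.5 and 3.6 control the motion of a particle between wells. Lemma 3.7 turns a sign condition on the fluxes into a bound for all time. Theorem 3.8 combines them.

**Proposition 3.1 (Universal upper bound).** *Under Assumption 1 and with exact observations, every forecast on $\mathbb T^2$ satisfies $\|\nu_t\|_{L^2}\le C(1+\lambda)^{1/2}$ for $t\ge1$, where $C$ depends only on $h,\kappa,B$.*

See Appendix A for the proof.

Let $\Pi$ be the span of the monomials $u_1^{k_1}u_2^{k_2}$ with $k_1^2+k_2^2\le16^2$. Let $\zeta_1,\dots,\zeta_8$ be the zeros of the Chebyshev polynomial $T_8$, and put $\zeta_{ij}=(\zeta_i,\zeta_j)$.

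**Lemma 3.2 (A rigid grid).** *There are vectors $d_{ij}\in\mathbb R^2$ such that, for all small $\omega>0$, the only $P\in\Pi$ that is nonnegative on $[-1,1]^2$ and vanishes at all 64 points $\zeta_{ij}+\omega d_{ij}$ is $P=0$.*

Appendix B contains the proof. By duality, the lemma allows us to prescribe the low frequencies of the feedback potential while keeping the truth nonnegative.

**Proposition 3.3 (A cycle of potentials).** *Let $h>0$ and let $n\ge2$ be large. There are a $2\pi$-periodic set $X=\{m_1,\dots,m_N\}\subset\mathbb T_n$ with uniform probability measure $\nu^*$, a number $\gamma_0\in(0,\frac12]$, and a smooth $1$-periodic curve $\tau\mapsto e_\tau$ in a finite-dimensional space of $2\pi$-periodic signed measures, with the following properties. Put $V_\tau=G*e_\tau$.*

- *(P1) For all small $a>0$ and all $\tau$, $\nu^*-ae_\tau$ is a probability measure.*
- *(P2) Each $V_\tau$ is $\delta_0/4$-close, with amplitude continuous in $\tau$, and its set of minima is $X$.*
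- *(P3) For every oriented edge $ij$ and every $\tau$, either $V_\tau(m_i)=V_\tau(m_j)$ or $\beta_{V_\tau}(i,j)\ge1+\gamma_0$.*
- *(P4) For every oriented edge $ij$ there is a $\tau$ with $\beta_{V_\tau}(i,j)=1$.*

This is proved in Appendix C. Fix these objects and a smooth partition of unity $(\chi_i)$ with $\chi_i=1$ near $m_i$. For $a>0$ and a probability measure $\nu$, define
$$\psi=\frac{G*(\nu-\nu^*)}a,\quad \alpha_i=\frac1a\int\chi_i\,d(\nu-\nu^*),\quad g_i=\nabla\psi(m_i),\quad D=\frac1a\int\operatorname{dist}(y,X)^2\,d\nu.$$
The vector $\alpha$ records the excess mass in each well, and $\sum_i\alpha_i=0$.

**Lemma 3.4 (Reduction to the masses).** *There are a symmetric positive definite matrix $H$ and a linear map $\alpha\mapsto Q_\alpha\in C^\infty(\mathbb T_n)$ with $Q_\alpha(m_i)=(H\alpha)_i$ and $\nabla Q_\alpha(m_i)=0$, such that*
$$\|\psi-Q_\alpha\|_{C^3}\le C(|g|+D),\qquad \Big|\int F\,d(\nu-\nu^*)\Big|\le Ca\|F\|_{C^2}(|\alpha|+|g|+D)\tag{6}$$
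*for all $F\in C^2$, with $C$ independent of $a$ and $\nu$. The block matrix $M_{11}=(-\nabla^2G(m_i-m_j))_{ij}$ is also positive definite.*

See Appendix D. The next two lemmas concern the diffusion
$$dY_s=v_s(Y_s)\,ds+\sqrt{2\varepsilon}\,dW_s,\qquad 0\le s\le s_*,\tag{7}$$
on $\mathbb T_n$, where $v$ is deterministic, continuous, and Lipschitz in space. Their estimates are uniform in $v$ and $s_*$.

**Lemma 3.5 (Localization).** *Suppose $\|v_s+\theta(s)\nabla\bar V\|_{W^{1,\infty}}\le\delta_0$ for a continuous $\theta$ with values in $[1,2]$. Let $\dot z_i=v_s(z_i)$ with $z_i(0)=m_i$, and put $d_s=\min_i|Y_s-z_i(s)|$. There are absolute constants $C$ and $r_1\in(0,\frac1{100}]$ such that, for small $\varepsilon$:*

- *(a) $|z_i(s)-m_i|\le\sup_{s'}|v_{s'}(m_i)|$.*
- *(b) $\mathbb E\,d_s^2\le C\,\mathbb E\,d_0^2+C\varepsilon$ for all $s$, and $\mathbb E\,d_s^2\le C\varepsilon$ for $s\ge4/\varepsilon$.*
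- *(c) The probability that $d_s^2>C\varepsilon$ throughout a given interval of length $4/\varepsilon$ is at most $e^{-3/\varepsilon}$.*
- *(d) Starting from $d_s\le r_1$, the probability that $d$ reaches $1/10$ within time $\varepsilon^{-2}$ tends to zero with $\varepsilon$.*

**Lemma 3.6 (Crossing probabilities).** *Let $\mathcal U$ be a $C^2$-compact family of $\delta_0$-close potentials with minima $X$, and let $\gamma>0$. For each small $r>0$, put $B_i=\overline B(m_i,r)$. There are $\eta,L>0$ such that the following holds for small $\varepsilon$. Suppose that $U\in\mathcal U$, that $\|v_s+\nabla U\|_\infty\le\eta$ on an interval $I$ of length at most $8/\varepsilon$, and that $Y$ lies in $B_i$ at the start of $I$. Then:*

- *(a) For every $\beta$, $\ \mathbb P\big(\max_IU(Y_s)\ge U(m_i)+\beta\big)\le e^{-(\beta-\gamma/3)/\varepsilon}$.*
- *(b) If $|I|\ge L$ and $ij$ is an edge, $\ \mathbb P(Y\text{ visits }B_j\text{ during }I)\ge e^{-(\beta_U(i,j)+\gamma/3)/\varepsilon}$.*

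These are proved in Appendices E and F. The last lemma is deterministic. It puts no restriction on the speeds at which mass moves, which matters because the crossing rates differ by exponential factors.

**Lemma 3.7 (Confinement).** *Let $H$ be a symmetric positive definite $N\times N$ matrix and let $\rho>0$. The following holds for all small $\gamma>0$. Let $\alpha:[0,t_*]\to\mathbb R^N$ be continuous, with $\sum_i\alpha_i=0$ and $|\alpha(0)|\le\gamma$. Suppose that $\sum_{i\in S}(\alpha_i(t_1)-\alpha_i(t_0))\le\gamma$ for every nonempty proper set $S$ of indices and every interval $[t_0,t_1]$ throughout which*
$$(H\alpha)_i\ge(H\alpha)_j+\gamma\qquad\text{for all }i\in S,\ j\notin S.\tag{8}$$
*Then $|\alpha(t)|<\rho$ on $[0,t_*]$.*

Appendix G contains the proof. We can now state the main result, in the original coordinates.

**Theorem 3.8 (Permanent failure at every large gain).** *Let $h,\kappa>0$. There are $T>0$, a smooth, strictly positive, $T$-periodic curve of probability densities $\mu_t$ on $\mathbb T^2$, a nonempty weakly open set $\mathcal O$ of probability measures, and constants $c_{\rm obs},c,C>0$ with the following properties.*

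*(i) For every $B$ there is $\lambda_0$ such that, whenever Assumption 1 holds,*
$$\lambda\ge\lambda_0,\qquad\nu_0\in\mathcal O,\qquad\sup_t\|\mu^{\rm obs}_t-K_h*\mu_t\|_{L^2}\le c_{\rm obs},$$
*the forecast satisfies, for all $t\ge T$,*
$$\|K_h*(\nu_t-\mu_t)\|_{L^2}\ge c,\qquad\|\nu_t-\mu_t\|_{L^1}\ge2-\frac C{\sqrt\lambda},\qquad\|\nu_t-\mu_t\|_{L^2}\ge c\sqrt\lambda.\tag{9}$$

*(ii) The curve $\mu_t$ solves (1) for an autonomous drift $b_{\rm true}(x,\nu)$ that satisfies Assumption 1 and condition (C1) of [1].*

*(iii) It also solves (1) for a smooth $T$-periodic drift $b(t,x)$ that does not depend on the measure. With $b_{\rm model}=b$ and $\lambda=0$, every forecast converges to $\mu_t$ exponentially in $L^2$.*

*In particular, (9) holds with exact observations and with either of these exact models.*

*Proof.* We work on $\mathbb T_n$ except where $x$ appears.

**Step 1: the parameters and the truth.** Choose $\rho>0$ so that, for $|\alpha|\le\rho$ and all $\tau$:

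- $V_\tau+Q_\alpha$ is $\delta_0/2$-close, with the amplitude of $V_\tau$;
- $\|Q_\alpha\|_\infty\le\gamma_0/8$;
- the barriers of $V_\tau+Q_\alpha$ and of $V_\tau$ differ by at most $\gamma_0/8$.

These potentials form a compact family $\mathcal U$. All have minima $X$, because $\nabla Q_\alpha$ vanishes there. Take $\gamma\le\gamma_0/2$ from Lemma 3.7, and then $r\le r_1/2$, $\eta$ and $L$ from Lemma 3.6.

Divide time into *windows* of length $4/\kappa$. Let $T$ be a multiple of $4/\kappa$ so large that
$$\|\nabla V_\tau-\nabla V_{\tau'}\|_\infty\le\eta/2\qquad\text{if }|\tau-\tau'|\le8/(\kappa T).\tag{10}$$
The number $a>0$ is small in terms of these choices. In Steps 2–4, constants do not depend on $a$, on the later parameters, or on time.

For $\sigma\in(0,1)$ define, on $\mathbb T^2$,
$$\mu_t=(1-\sigma)\,K_\sigma*(\nu^*-ae_{t/T})+\sigma\Big(1+\tfrac12\cos2\pi(x_1-t/T)\Big).\tag{11}$$
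By (P1), this is a smooth positive probability density. As $\sigma\to0$, $G*\mu_t\to G*\nu^*-aV_{t/T}$ in $C^3$, uniformly in $t$. We can therefore fix $\sigma$ and $c_{\rm obs}$, depending on $a$, so that all allowed observations give
$$\|a^{-1}\phi_t-V_{t/T}-\psi_t\|_{C^3}\le a.\tag{12}$$
Here $\psi_t,\alpha(t),g(t),D(t)$ are computed from $\nu_t$. Set
$$\mathcal O=\{\nu:\ |\alpha|+|g|+D<a\}.$$
This set is weakly open and contains $\nu^*$. Finally, $\lambda_0$ is large in terms of all these choices and $B$.

In the time $s=\lambda at$, equation (2) becomes (7) with
$$\varepsilon=\frac\kappa{\lambda a},\qquad v=-\frac{\nabla\phi_t}a+\frac{b_{\rm model}}{\lambda a}.$$
A window has length $4/\varepsilon$ in this time.

We claim that
$$|\alpha(t)|<\rho,\qquad|g(t)|<a^{3/4},\qquad D(t)<a^{1/4}\tag{13}$$
for all $t\ge0$. Otherwise, let $t_*$ be the first time at which (13) fails. In Steps 2–4, all times lie in $[0,t_*]$.

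**Step 2: bounds on $D$ and $g$.** By (6), (12) and (13),
$$\|v+\nabla(V_{t/T}+Q_{\alpha(t)})\|_{W^{1,\infty}}\le Ca^{1/4},\qquad|v(m_i)|\le Ca^{3/4}.\tag{14}$$
Thus Lemma 3.5 applies. It gives $|z_i-m_i|\le Ca^{3/4}\le r/2$ and
$$D(t)\le C\big(D(0)+a^{1/2}+\varepsilon/a\big)\le Ca^{1/2}.\tag{15}$$

The $l$-th component of $g_i$ is $a^{-1}\int F\,d(\nu_t-\nu^*)$, where $F=(\partial_lG)(m_i-\cdot)$. By Itô's formula, its derivative in $t$ is
$$-\lambda\int\nabla F\cdot\nabla(\phi_t/a)\,d\nu_t+O\big((\kappa+B)/a\big).$$
The integrand is bounded in $C^2$. By (6), replacing $\nu_t$ with $\nu^*$ changes the integral by $O(a)$. By (12) and (P2), $\nabla(\phi_t/a)(m_j)=g_j+O(a)$. For large $\lambda$ we obtain
$$\dot g=-\frac\lambda N M_{11}\,g+O(\lambda a).$$
Since $M_{11}$ is positive definite, $|g(t)|\le Ca$. The last two inequalities in (13) therefore still hold at $t_*$.

**Step 3: the masses change slowly.** By (15),
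$$\nu_t\Big(\mathbb T_n\setminus\bigcup_iB_i\Big)\le Ca^{3/2},\qquad\nu_t(B_i)=\frac1N+a\,\alpha_i(t)+O(a^{3/2}).\tag{16}$$
In particular, $\nu_t(B_i)\ge1/(2N)$. By Lemma 3.5(d), a particle in one ball reaches another within time $2T$ with probability tending to zero as $\lambda\to\infty$. Together with (16), this gives
$$|\alpha(t')-\alpha(t)|\le Ca^{1/2}\qquad\text{if }|t-t'|\le2T.\tag{17}$$

**Step 4: the sign of the flux.** Suppose that (8) holds for a set $S$ on $[t_0,t_1]$. Assume first that $t_0$ and $t_1$ are multiples of $T$.

An *entry* is a subinterval of $[t_0,t_1]$ on which the particle starts in some $B_j$ with $j\notin S$, ends in some $B_i$ with $i\in S$, and avoids all the balls in between. An *exit* is defined with $S$ and its complement exchanged. Entries and exits alternate.

Fix a period $[kT,(k+1)T]\subset[t_0,t_1]$. Put $Q=Q_{\alpha(kT)}$, $U_\tau=V_\tau+Q$, and
$$\beta^*=\min\{\beta_{U_\tau}(i,j):\ \tau\in[k,k+1],\ ij\text{ an edge},\ i\in S,\ j\notin S\}.$$
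The grid is connected, so (P4) gives $3/4\le\beta^*\le1+\gamma_0/8$. By (10), (14) and (17),
$$\|v+\nabla U_\tau\|_\infty\le\eta\qquad\text{if }t\in[kT,(k+2)T]\text{ and }|t-\tau T|\le8/\kappa.\tag{18}$$

*Exits.* Take $\tau,i,j$ attaining $\beta^*$, and a window of the period that contains $\tau T$. At its start, the particle is in $B_i$ with probability at least $1/(2N)$. By Lemma 3.6(b), the expected number of exits contained in the period is at least
$$\frac1{2N}\,e^{-(\beta^*+\gamma/3)/\varepsilon}.\tag{19}$$

*Entries.* We first show that, for every $\tau$ and every $j\notin S$, a path from $B_j$ to $\bigcup_{i\in S}B_i$ satisfies
$$\max_{\rm path}U_\tau\ge U_\tau(m_j)+\beta^*+\gamma.\tag{20}$$
Apply (5) to $J=\{j'\notin S:V_\tau(m_{j'})=V_\tau(m_j)\}$. Consider an edge $i'j'$ with $j'\in J$ and $i'\notin J$. If $V_\tau(m_{i'})\ne V_\tau(m_{j'})$, then (P3) gives
$$U_\tau(m_{i'j'})-U_\tau(m_j)=\beta_{U_\tau}(j',i')+Q(m_{j'})-Q(m_j)\ge1+\tfrac58\gamma_0\ge\beta^*+\gamma.$$
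If the two depths are equal, then $i'\in S$, and (8) gives
$$U_\tau(m_{i'j'})-U_\tau(m_j)=\beta_{U_\tau}(i',j')+Q(m_{i'})-Q(m_j)\ge\beta^*+\gamma.$$
This proves (20).

Now consider the entries that start in a given window $I$ of the period, and let $I'$ be the next window. At most one of them covers $I'$. By Lemma 3.5(c), that happens with probability at most $e^{-3/\varepsilon}$.

The others lie in $I\cup I'$. Use (18), (20) and Lemma 3.6(a), with $\tau T$ the start of $I$. From any time in $I\cup I'$ and any point of $B_j$, the probability of reaching $\bigcup_{i\in S}B_i$ within $(I\cup I')\cap[t_0,t_1]$ is at most
$$p=e^{-(\beta^*+2\gamma/3)/\varepsilon}.$$
By the strong Markov property, there are at least $\ell$ such entries from $B_j$ with probability at most $p^\ell$. The expected number of entries that start in the period is therefore at most
$$\frac{\kappa T}4\Big(e^{-3/\varepsilon}+2Ne^{-(\beta^*+2\gamma/3)/\varepsilon}\Big).\tag{21}$$

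For small $\varepsilon$, (21) is less than (19). Summing over periods, the expected number of entries in $[t_0,t_1]$ is at most the expected number of exits.

The two counts always differ by at most one. If the particle lies in $\bigcup_iB_i$ at both $t_0$ and $t_1$, their difference is the change in the indicator of $\bigcup_{i\in S}B_i$. Hence (16) yields
$$\sum_{i\in S}\big(\alpha_i(t_1)-\alpha_i(t_0)\big)\le Ca^{1/2},$$
with $C$ independent of the length of the interval. By (17), this extends to arbitrary endpoints. For small $a$, the right side and $|\alpha(0)|$ are at most $\gamma$. Lemma 3.7 now gives $|\alpha(t_*)|<\rho$. This contradicts the definition of $t_*$, so (13) holds for all time.

**Step 5: the error bounds.** The choice of $\sigma$ makes (12) hold with $G*(\nu_t-\mu_t)$ in place of $\phi_t$. So $a^{-1}G*(\nu_t-\mu_t)$ is within $Ca^{1/4}$ of a member of $\mathcal U$, and has oscillation at least $1$. On $\mathbb T^2$ we have $\|\widetilde K_h*f\|_\infty\le\|K_h\|_{L^2}\|K_h*f\|_{L^2}$. This proves the first bound in (9).

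For $t\ge T$, Lemma 3.5(b) shows that $N$ discs of radius $R$ carry $\nu_t$-mass at least $1-C\varepsilon/R^2$. Taking $R^2=\sqrt\varepsilon$ gives the $L^1$ bound, because $\mu_t$ is bounded. Taking $R^2=2C\varepsilon$ and using Cauchy–Schwarz gives $\|\nu_t\|_{L^2}\ge c\,\varepsilon^{-1/2}$. This proves (i).

**Step 6: the drifts.** The smooth periodic field
$$b(t,x)=\frac{\kappa\nabla\mu_t-\nabla\Delta^{-1}\partial_t\mu_t}{\mu_t}$$
makes $\mu_t$ a solution of (1). If $\nu_t$ solves the same linear equation, then for $t>0$,
$$\frac d{dt}\int\Big(\frac{\nu_t}{\mu_t}-1\Big)^2\mu_t=-2\kappa\int\Big|\nabla\frac{\nu_t}{\mu_t}\Big|^2\mu_t.$$
The densities $\mu_t$ are uniformly bounded above and below, so the Poincaré inequality proves (iii).

For (ii), let $\Theta(\nu)=\int e^{2\pi ix_1}d\nu$. The first term of (11) has spatial period $1/n$, so $\Theta(\mu_t)=\frac\sigma4e^{2\pi it/T}$. Take a smooth cutoff $\chi$ that vanishes near $0$ and equals $1$ at $\sigma/4$, and set
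$$b_{\rm true}(x,\nu)=\chi(|\Theta(\nu)|)\;b\Big(\frac T{2\pi}\arg\Theta(\nu),\,x\Big).$$
This is a smooth function of $(x,\Theta)$, and $\Theta$ is bounded and Lipschitz for both $W_2$ and $L^2$. Since $b_{\rm true}(\cdot,\mu_t)=b(t,\cdot)$, (ii) follows. $\square$

The set $\mathcal O$ contains smooth positive densities. Thus the convergence theorem of [1] becomes false if (3) is deleted, even when the gain threshold may depend on the bandwidth, the drift, the truth and the initial forecast. By Proposition 3.1, the exponent $1/2$ in the $L^2$ bound of (9) cannot be increased.

**Remark 3.9.** The Gaussian kernel factorizes. The example therefore embeds in $\mathbb T^d$ for every $d\ge3$, with all data independent of the extra coordinates. There we obtain openness only within that class of initial laws.

## 4 Conclusion

Exact observations that determine the truth, an exact model and an arbitrarily large gain do not guarantee that Multiscale Nudging synchronizes. On $\mathbb T^2$, the feedback can turn a globally convergent forecast into one whose $L^2$ error stays of order $\sqrt\lambda$, and this is the worst possible order. A global convergence theorem must therefore restrict the truth relative to the bandwidth, limit the gain, or change the feedback.

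The example has limits. Its constants are not explicit: the lower bound on the smoothed misfit is very small and the gain threshold is very large. The truth varies below the scale $h$, so nothing here excludes convergence for a fixed truth and a sufficiently fine bandwidth. We treat the mean-field equation with isotropic diffusion. Finite particle systems and the one-dimensional case are not addressed.

## A Proof of Proposition 3.1

The drift in (2) has divergence bounded by $C(1+\lambda)$, since $\|\Delta\phi_t\|_\infty\le2\|\Delta\widetilde K_h\|_\infty$. For $t>0$, put $E=\|\nu_t-1\|_{L^2}^2$. Testing the Fokker–Planck equation with $\nu_t$ gives
$$E'\le-2\kappa\|\nabla\nu_t\|_{L^2}^2+C(1+\lambda)(E+1).$$
Nash's inequality on $\mathbb T^2$ gives $E\le C\|\nabla\nu_t\|_{L^2}\|\nu_t-1\|_{L^1}\le2C\|\nabla\nu_t\|_{L^2}$. Hence $E'\le-cE^2$ whenever $E\ge C'(1+\lambda)$. It follows that $E\le C(1+\lambda+1/t)$. $\square$

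## B Proof of Lemma 3.2

Let $c_i=\prod_{k\le7,\,k\ne i}(\zeta_i-\zeta_k)^{-1}$ for $i\le7$, and let $c_8=0$. These are the weights of a sixth divided difference, so $\sum_ic_if(\zeta_i)=0$ whenever $\deg f\le5$. Put
$$d_{ij}=\Big(\frac{c_j}{T_8'(\zeta_i)^2},\ \frac{c_i}{T_8'(\zeta_j)^2}\Big).$$

Let $P\in\Pi$, and let $f(u_2)$ be its coefficient of $u_1^{15}$. Since $15^2+6^2>16^2$, we have $\deg f\le5$. The polynomial $T_8^2$ is even, with leading coefficient $2^{14}$. Summing the residues of $P(\cdot,u_2)/T_8^2$ therefore gives
$$\sum_i\Big(\frac{\partial_1P(\zeta_i,u_2)}{T_8'(\zeta_i)^2}-\frac{T_8''(\zeta_i)}{T_8'(\zeta_i)^3}P(\zeta_i,u_2)\Big)=2^{-14}f(u_2).$$
Set $u_2=\zeta_j$, multiply by $c_j$ and sum over $j$. Add the same identity with the variables exchanged. For some numbers $A_{ij}$ we obtain
$$\sum_{i,j}\big(d_{ij}\cdot\nabla P(\zeta_{ij})+A_{ij}P(\zeta_{ij})\big)=0\qquad\text{for all }P\in\Pi.\tag{22}$$

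Suppose the lemma fails along a sequence $\omega\to0$, with polynomials $P_\omega$ of norm one. Passing to a subsequence, $P_\omega\to P\ne0$. The prescribed zeros of $P_\omega$ are interior minima, so
$$P_\omega(\zeta_{ij})=O(\omega^2),\qquad\nabla P_\omega(\zeta_{ij})=-\omega\nabla^2P_\omega(\zeta_{ij})\,d_{ij}+O(\omega^2).$$
Insert this in (22), divide by $\omega$ and pass to the limit:
$$\sum_{i,j}d_{ij}\cdot\nabla^2P(\zeta_{ij})\,d_{ij}=0.$$
The limit $P$ is nonnegative and vanishes on the grid. Every term is thus nonnegative, and so is zero.

The vector $d_{81}$ is nonzero and horizontal, so $\partial_1^2P(\zeta_8,\zeta_1)=0$. The polynomial $P(\cdot,\zeta_1)$ has degree at most $16$ and eight double zeros, so it is a multiple of $T_8^2$. The vanishing second derivative forces this multiple to be zero. Since $u_1^{16}$ is the only monomial in $\Pi$ of degree $16$ in $u_1$, $P$ has degree at most $15$ in $u_1$. The vector $d_{18}$ gives the same for $u_2$.

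The eight-point Gauss–Chebyshev rule is exact up to degree $15$. Hence $P$ has integral zero against the product Chebyshev weight. As $P\ge0$, we get $P=0$, a contradiction. $\square$

## C Proof of Proposition 3.3

Substitute $u_l=\cos y_l$. The exponent set of $\Pi$ is downward closed, so $\Pi$ becomes the space of trigonometric polynomials that are even in each variable and have frequencies $|k|\le16$. Also $\bar V=T_8(u_1)^2+T_8(u_2)^2$. Let $X$ be the set of $y\in\mathbb T_n$ for which $u$ is one of the points $\zeta_{ij}+\omega d_{ij}$. We choose small numbers $\delta$ and $\omega$, in this order, and then a large $n$.

**Prescribing gradients.** Take $\omega=0$. We show that gradients of elements of $\Pi$ give every vector field on the 64 points of $X\cap(0,\pi)^2$. By the discrete sine and cosine transforms, such fields are spanned by
$$E_{k,1}=(\sin k_1y_1\cos k_2y_2,\ 0),\qquad E_{k,2}=(0,\ \cos k_1y_1\sin k_2y_2),\qquad0\le k_1,k_2\le8.$$
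For $C_k=\cos k_1y_1\cos k_2y_2$ we have $\nabla C_k=-k_1E_{k,1}-k_2E_{k,2}$. This settles the case $k_1k_2=0$.

Otherwise assume, by symmetry, that $1\le k_1\le k_2$. Then $k'=(k_1,16-k_2)$ satisfies $|k'|\le16$. On the grid, $16y_2\equiv\pi \pmod{2\pi}$, and so $\nabla(C_k+C_{k'})=-16E_{k,2}$ there. Both fields are obtained.

**Lowering one class of barriers.** Group the edges into classes under $2\pi$-translations and the reflections $y_l\mapsto-y_l$. A class $E$ is determined by the value $u^E$ of $u$ at the midpoint. There are finitely many classes, independently of $n$. Put
$$w_E=9-|u-u^E|^2,\qquad R=2w_E\,T_8(u_1)T_8(u_2)\in\Pi,\qquad P_E^0=\bar V+\delta R.$$
Both $R$ and $\nabla R$ vanish at the minima of $\bar V$. At a saddle $m$ of $\bar V$, one factor $T_8$ vanishes and the other is $\pm1$. Thus $R(m)=0$, and $\nabla R(m)$ has length $16w_E(m)$ and is an eigenvector of $\nabla^2\bar V(m)$ with eigenvalue $128$. The nearby saddle of $P_E^0$ has height
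$$1-\tfrac12\delta^2\,\nabla R\cdot(\nabla^2\bar V)^{-1}\nabla R+O(\delta^3)=1-\delta^2w_E(m)^2+O(\delta^3).$$
The function $w_E$ is positive and is largest only at $u^E$. For small $\delta$, every barrier across an edge of $E$ is therefore strictly lower than every barrier across any other edge. This property survives small $C^2$ perturbations.

Let $L_E(V)$ list the gradients of $V$ on $X\cap(0,\pi)^2$, together with $V(m_i)-V(m_j)$ for one edge $ij\in E$. Omit the last entry if $m_i$ and $m_j$ are mirror images, since it then vanishes by symmetry.

For $\omega=0$, the restriction of $L_E$ to $\Pi$ is surjective. The gradients were treated above. For the last entry, Hermite interpolation gives a polynomial of degree at most $15$ in one variable with zero derivative and arbitrary values at $\zeta_1,\dots,\zeta_8$.

Surjectivity persists for small $\omega$, and the kernel varies continuously. Since $L_EP_E^0=0$ at $\omega=0$, the kernel contains an element $P_E$ that tends to $P_E^0$ as $\omega\to0$. Fix $\omega>0$ so small that Lemma 3.2 applies and each $P_E$ keeps the strict ordering of barriers.

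**Realizing the potentials.** Consider the convex cone $\mathcal C$ of measures $c\nu^*-\varrho$, where $c\ge0$ and $\varrho\ge0$ is $2\pi$-periodic and invariant under both reflections. Through $y\mapsto u$, it is identified with a cone of measures on $[-1,1]^2$ that does not depend on $n$.

Every linear functional on $\Pi$ is integration against an element of $\mathcal C$. Otherwise, by separation, some $P\ne0$ would satisfy $\int P\,de\le0$ for all $e\in\mathcal C$. This forces $P\ge0$ and $P=0$ on $X$, contrary to Lemma 3.2.

Choose representatives in $\mathcal C$ for a basis of $\Pi^*$ and for its negative. Combining them according to the positive and negative parts of the coordinates gives a selection $\Pi^*\to\mathcal C$. It sends $0$ to $0$ and is Lipschitz in total variation, independently of $n$.

For $P=\sum p_ke^{ik\cdot y}\in\Pi$, let $e^P$ be the selected measure with $\hat e^P(0)=0$ and $\hat e^P(k)=q^{256-|k|^2}p_k$ for $0<|k|\le16$. By (4),
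$$q^{-256}\,G*e^P=P-p_0+R_n(P),\qquad R_n(P)=\sum_{|k|>16}q^{|k|^2-256}\,\hat e^P(k)\,e^{ik\cdot y}.$$
We have $R_n(0)=0$, and the Lipschitz constant of $R_n:\Pi\to C^2$ is $O(q)$, which tends to zero as $n\to\infty$.

Let $L_E^+$ be a right inverse of $L_E$ with values in $\Pi$. For large $n$, the contraction principle solves
$$P=P_E-L_E^+L_ER_n(P),$$
and $P\to P_E$ as $n\to\infty$. Then $L_E(P+R_n(P))=0$.

A positive multiple $e_E$ of $e^P$ thus gives a potential $V_E=G*e_E$ whose minima are exactly $X$ and whose depths agree across every edge of $E$. Normalize it so that the barriers across $E$ equal $1$. For some $\gamma_0\in(0,\frac12]$ common to all classes, its other barriers are at least $1+\gamma_0$. With $\delta$, $\omega$ and $1/n$ small, $V_E$ is $\delta_0/8$-close with amplitude $1$.

**The cycle.** Order the classes cyclically, and write $E'$ for the successor of $E$. Let $e_\tau$ run through the segments
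$$2e_E\to e_E\to2e_E\to2e_{E'}$$
for each $E$ in turn, with a smooth parametrization that pauses at the corners. Each $e_\tau$ has mass zero and is bounded above by a fixed multiple of $\nu^*$, which gives (P1). Properties (P2) and (P4) follow from those of $V_E$.

On the first two segments, $V_\tau=\theta V_E$ with $\theta\ge1$, so (P3) holds. On the third, the amplitude is $2$ and every barrier is at least $7/4$. $\square$

## D Proof of Lemma 3.4

Choose smooth vector fields $\xi_i$ equal to $y-m_i$ near $m_i$ and to zero near the other wells. Put $p_i=a^{-1}\int\xi_i\,d\nu$. By Taylor's formula,
$$\Big|F-\sum_iF(m_i)\chi_i-\sum_i\nabla F(m_i)\cdot\xi_i\Big|\le C\|F\|_{C^2}\operatorname{dist}(\cdot,X)^2.$$
Define the distribution $\Lambda_{\alpha,p}(F)=\sum_i\big(\alpha_iF(m_i)+p_i\cdot\nabla F(m_i)\big)$. Then
$$\frac1a\int F\,d(\nu-\nu^*)=\Lambda_{\alpha,p}(F)+O(\|F\|_{C^2}D).\tag{23}$$
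Taking for $F$ the translates of $G$ and of its derivatives gives $\|\psi-G*\Lambda_{\alpha,p}\|_{C^3}\le CD$.

The map from $(\alpha,p)$ to the values and gradients of $G*\Lambda_{\alpha,p}$ on $X$ is the symmetric matrix
$$\begin{pmatrix}M_{00}&M_{01}\\M_{10}&M_{11}\end{pmatrix}$$
of the quadratic form $\Lambda_{\alpha,p}(G*\Lambda_{\alpha,p})$. It is positive definite, because every Fourier coefficient of $G$ is positive.

From $g=M_{10}\alpha+M_{11}p+O(D)$ we get $p=p(\alpha)+O(|g|+D)$, where $p(\alpha)=-M_{11}^{-1}M_{10}\alpha$. Set
$$Q_\alpha=G*\Lambda_{\alpha,p(\alpha)},\qquad H=M_{00}-M_{01}M_{11}^{-1}M_{10}.$$
The Schur complement $H$ is positive definite, and $Q_\alpha$ has the stated values and gradients. Both bounds in (6) follow from (23). $\square$

## E Proof of Lemma 3.5

**Trajectories near the critical points.** Let $m$ be a critical point of $\bar V$. With $z=m+w$, the equation $\dot z=v_s(z)$ reads
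$$\dot w=\theta(s)\operatorname{diag}(\pm128,\pm128)\,w+R(s,w).$$
Here $|R(s,0)|\le\delta_0$, and $R$ has Lipschitz constant $O(\delta_0)$ where $|w|=O(\delta_0)$. Integrate the stable components forward from $0$ and the unstable ones backward from $s_*$. The resulting integral map is a contraction in the supremum norm, uniformly in $s_*$. It gives a solution $z_m$ with $|z_m-m|+|\dot z_m|\le C\delta_0$.

At a minimum we start from $m_i$, so that $z_m=z_i$. Near that minimum, $(v_s(z)-v_s(m_i))\cdot(z-m_i)\le-|z-m_i|^2$. This proves (a).

**A Lyapunov function.** Let $\Phi=\frac1{20}\sum_l(\cos^28y_l+\cos^48y_l)$. Since $20\,\partial_l\Phi=(1+2\cos^28y_l)\,\partial_l\bar V$,
$$-\theta\,\nabla\bar V\cdot\nabla\Phi+|\nabla\Phi|^2\le-\Big(\frac1{20}-\frac9{400}\Big)|\nabla\bar V|^2.\tag{24}$$
At saddles and maxima, $20\,\Delta\Phi\le-384+128$. Choose an absolute $r_0$ such that the discs of radius $2r_0$ about the critical points are disjoint, $|\nabla\bar V(m+w)|\ge|w|$ on each of them, and $\Delta\Phi\le-1$ on those about saddles and maxima.

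Let $\chi$ be a cutoff equal to $1$ on $B(0,r_0)$ and supported in $B(0,2r_0)$. Define
$$\Psi_s(y)=\Phi\Big(y-\sum_m\chi(y-m)\,(z_m(s)-m)\Big).$$
For small $\delta_0$, $\Psi_s(y)$ is comparable to $\min_i|y-z_i(s)|^2$, and $0\le\Psi_s\le1$.

Put $\mathcal H=\partial_s\Psi+v\cdot\nabla\Psi+|\nabla\Psi|^2$. On $B(m,r_0)$, write $w=y-z_m(s)$. There $\Psi_s(y)=\Phi(m+w)$, and
$$\partial_s\Psi+v\cdot\nabla\Psi=\big(v_s(y)-v_s(z_m)\big)\cdot\nabla\Phi(m+w),$$
$$v_s(y)-v_s(z_m)=-\theta\nabla\bar V(m+w)+O(\delta_0|w|).$$
By (24), $\mathcal H\le-c|w|^2$ on these discs. Outside them, $|\nabla\bar V|$ is bounded below and $\mathcal H$ is within $O(\delta_0)$ of the left side of (24). So $\mathcal H\le-c$ there.

For $F=e^{\Psi/\varepsilon}$ and small $\varepsilon$, it follows that
$$(\partial_s+v\cdot\nabla+\varepsilon\Delta)F=\Big(\Delta\Psi+\frac{\mathcal H}\varepsilon\Big)F\le-F+C\,\mathbf 1_{\{\min_i|y-z_i(s)|^2\le C\varepsilon\}}.\tag{25}$$

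**Consequences.** From a starting point $y$, (25) gives $\mathbb E_yF_s(Y_s)\le e^{\Psi_0(y)/\varepsilon-s}+C$. By Jensen's inequality,
$$\mathbb E_y\Psi_s(Y_s)\le(\Psi_0(y)-\varepsilon s)_++C\varepsilon,$$
which proves (b).

The process $e^sF_s(Y_s)$ is a supermartingale until $d_s^2\le C\varepsilon$, and $1\le F\le e^{1/\varepsilon}$. This proves (c).

Finally, $F_s(Y_s)-Cs$ is a supermartingale. The probability in (d) is therefore at most $(e^{Cr_1^2/\varepsilon}+C\varepsilon^{-2})e^{-c/\varepsilon}$, which tends to zero for a small absolute $r_1$. $\square$

## F Proof of Lemma 3.6

It suffices to treat one $U$, with $\gamma/4$ in place of $\gamma/3$. After halving $\eta$, the stated bounds then hold on a $C^2$-neighborhood of $U$, and finitely many such neighborhoods cover $\mathcal U$. The only requirement on $r$ will be that $Cr^2$ is small compared with $\gamma$, which is uniform on $\mathcal U$.

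(a) For a small $\gamma'>0$, choose a smooth $f$ with $0\le f'\le1-\gamma'$. Let $f'$ vanish within $\gamma'$ of the critical values of $U$, and equal $1-\gamma'$ at distance at least $2\gamma'$ from them. For small $\gamma'$ and $r$,
$$f(U(m_i)+\beta)-f(U(y))\ge\beta-\gamma/5$$
whenever $y\in B_i$ and $0\le\beta\le\max U-U(m_i)$. For other $\beta$ the claim is trivial.

Where $f'(U)>0$, $|\nabla U|$ is bounded below. For small $\eta$ we thus have $v\cdot\nabla U+f'|\nabla U|^2\le-c$ there. Also $|f''|\le C\sqrt{f'}$, because $f'$ is nonnegative with bounded second derivative. For $F=e^{f(U)/\varepsilon}$,
$$\frac{v\cdot\nabla F+\varepsilon\Delta F}F=\frac{f'}\varepsilon\big(v\cdot\nabla U+f'|\nabla U|^2\big)+f'\Delta U+f''|\nabla U|^2\le-\frac{cf'}\varepsilon+C\sqrt{f'}\le C'\varepsilon.$$
Hence $e^{-C'\varepsilon s}F(Y_s)$ is a positive supermartingale. Since $|I|\le8/\varepsilon$, the probability in (a) is at most $e^{8C'}e^{-(\beta-\gamma/5)/\varepsilon}$. This suffices for small $\varepsilon$.

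(b) Build a path $\varphi:[0,L]\to\mathbb T_n$ from the starting point to $m_j$. Go straight to $m_i$ in unit time, climb to $m_{ij}$ along $\dot\varphi=\nabla U$, and descend to $m_j$ along $\dot\varphi=-\nabla U$. Replace the infinitely slow portions near the critical points by short segments run in unit time. The action of the climb is the gain in $U$, and that of the descent is zero. We can therefore arrange that
$$\frac14\int_0^L|\dot\varphi+\nabla U(\varphi)|^2\,ds\le\beta_U(i,j)+\gamma/8.$$

Let $\mathbb Q$ be the law of $\varphi+\sqrt{2\varepsilon}\,W$ on $[0,L]$, and let $\mathbb P$ be the law of $Y$. By Girsanov's theorem, for small $\eta$ and $\varepsilon$,
$$\operatorname{KL}(\mathbb Q\,|\,\mathbb P)=\frac1{4\varepsilon}\,\mathbb E_{\mathbb Q}\int_0^L|\dot\varphi-v_s(Y_s)|^2\,ds\le\frac{\beta_U(i,j)+\gamma/5}\varepsilon.$$
The event $A=\{Y_L\in B_j\}$ has $\mathbb Q(A)\to1$, uniformly in the starting point. The entropy inequality
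$$\mathbb Q(A)\log\frac1{\mathbb P(A)}\le\operatorname{KL}(\mathbb Q\,|\,\mathbb P)+\log2$$
completes the proof. $\square$

## G Proof of Lemma 3.7

Write $u=H\alpha$ and $\|\xi\|^2=\xi\cdot H^{-1}\xi$. Choose $C_0$ with $C_0^{-1}|\xi|_\infty\le\|\xi\|\le C_0|\xi|_\infty$, and $\ell>0$ such that $\|u\|^2\le\ell$ implies $|\alpha|<\rho$. Put $p_k=\frac12\sqrt\ell\,\Lambda^{1-k}$ for $1\le k\le N$, where $\Lambda$ is large in terms of $C_0$.

For a vector $\xi$ with exactly $k$ distinct entries, define the affine function
$$\mathcal L_\xi(\alpha)=2\,\xi\cdot\alpha-\|\xi\|^2+p_k^2=\|u\|^2-\|u-\xi\|^2+p_k^2.$$
Let $\mathcal L=\sup_\xi\mathcal L_\xi$. Because $p_k$ decreases in $k$, $\mathcal L$ is the maximum over partitions $\pi$ of $\|u_\pi\|^2+p_{|\pi|}^2$. Here $u_\pi$ is the $\|\cdot\|$-orthogonal projection of $u$ onto the vectors constant on the blocks of $\pi$. Thus the supremum is attained, $\mathcal L$ is continuous, and
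$$\|u\|^2\le\mathcal L\le\|u\|^2+\ell/4.$$

We claim that
$$\mathcal L_\xi(\alpha)\ge\mathcal L(\alpha)-p_N^2\ \text{ and }\ \xi_i>\xi_j\qquad\Longrightarrow\qquad u_i\ge u_j+p_N.\tag{26}$$
Comparing $\xi$ with the competitor $u$ gives $\|u-\xi\|\le p_k$. Let $d=\xi_i-\xi_j$, and form $\xi'$ by lowering every entry equal to $\xi_i$ to the value $\xi_j$. Then $\xi'$ has $k-1$ distinct entries and $\|\xi-\xi'\|\le C_0d$. Comparing with $\xi'$ gives
$$(p_k+C_0d)^2\ge p_{k-1}^2-p_k^2-p_N^2\ge(\Lambda^2-2)\,p_k^2.$$
For large $\Lambda$, this forces $d\ge(2C_0+1)p_k$. Hence $u_i-u_j\ge d-2C_0p_k\ge p_N$, which is (26).

Take $\gamma\le p_N$ so small that $\mathcal L(\alpha(0))\le\ell/2$. Suppose that $\mathcal L(\alpha(t))$ first reaches $\ell$ at time $t_1$, and let $\xi$ be a maximizer at that time. Then $\|\xi\|\le2\sqrt\ell$. Let $t_0<t_1$ be the last time at which $\mathcal L_\xi=\ell-p_N^2$.

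On $[t_0,t_1]$ we have $\mathcal L_\xi\ge\mathcal L-p_N^2$. By (26), every nonempty proper set $S_c=\{i:\xi_i>c\}$ satisfies (8) on this interval. Using $\sum_i\alpha_i=0$ and the hypothesis,
$$p_N^2=2\,\xi\cdot\big(\alpha(t_1)-\alpha(t_0)\big)=2\int_{\min\xi}^{\max\xi}\sum_{i\in S_c}\big(\alpha_i(t_1)-\alpha_i(t_0)\big)\,dc\le8C_0\sqrt\ell\,\gamma.$$
This is impossible for small $\gamma$. Therefore $\mathcal L<\ell$ on $[0,t_*]$, and $|\alpha|<\rho$ there. $\square$
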